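# A Short Convergence Proof for a Nonmonotone Proximal Bundle Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the convergence theorem of Astorino, Frangioni, Fuduli and Gorgone for their nonmonotone proximal bundle method, which minimizes a finite convex function on $\mathbb{R}^n$. As in their theorem, we assume that the computed subgradients are bounded, the proximal parameter is nonincreasing, and the function values are bounded below. One identity for the merit function shows that the gap measuring optimality tends to zero. One distance computation then shows that the function values tend to the infimum, provided that the ratio of the gap to the proximal parameter has lower limit zero. The $*$-compactness assumption of the original theorem is not needed. The proof covers both the step that minimizes the merit function and the usual descent test with any parameter in $(0,1)$.

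**Keywords**: *Nonsmooth optimization, bundle methods, merit function, convergence*

## 1 Introduction

We consider the problem

$$f^* = \inf\{\, f(x) : x\in\mathbb{R}^n \,\}, \tag{1}$$

where $f:\mathbb{R}^n\to\mathbb{R}$ is convex and the infimum need not be attained. An oracle returns, at any point $x$, the value $f(x)$ and one subgradient $z\in\partial f(x)$. A *proximal bundle method* collects the resulting affine minorants of $f$ and uses them to compute a trial point $x$ near a *center* $\bar x$. Traditionally, a descent test then decides whether the center moves to $x$ (a *serious step*) or stays (a *null step*).

Astorino, Frangioni, Fuduli and Gorgone [1] allow the center to move anywhere on the segment from $\bar x$ to $x$. They choose the step by means of a *merit function* $\zeta$, the sum of the function value and a nonnegative *gap* $\delta$, so $f$ itself may increase. Their main result [1, Theorem 5] assumes bounded subgradients, a nonincreasing proximal parameter $t_i$, and values bounded below. It states that $\liminf\delta_i=0$, and that:

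- if $t_i$ is bounded away from zero, the cluster points of the centers are optimal;
- if $\liminf\delta_i/t_i=0$ and $f$ is *$*$-compact* (any two sublevel sets with levels above $f^*$ are at finite Hausdorff distance), the lower limit of the values is $f^*$.

The theorem is stated for steps chosen by the descent test, and better values of the merit function can only help.

We know of two approaches to results of this kind. The proof in [1] solves a two-cut quadratic program in closed form and estimates the decrease of $\zeta$ in three cases. It then passes from a small gap to optimality through three lemmas on the Moreau–Yosida regularization. The classical proofs [3], [6, Chapter XV], [11, §7.4] give separate arguments for runs with finitely and infinitely many serious steps, and recent complexity analyses [4, 5, 10] keep this two-level structure. The classical arguments need no a priori bound on the subgradients, but they rely on the descent test and do not cover the nonmonotone step.

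Our proof uses no Moreau–Yosida regularization, no solution formula for the quadratic program, and no classification of runs. We write down the merit function exactly, as a function of the step $\lambda$ and of the weight $\theta$ given to the new minorant. At $\lambda=\theta/2$ the unknown value $f(x)$ cancels, which gives the descent inequality for the nonmonotone step with no case distinction. The descent test requires two other substitutions in the same identity. A single distance computation then yields both conclusions above, without $*$-compactness.

Several ingredients are borrowed. The algorithm and the merit function come from [1], and aggregation from [7]. Estimating a null step with a free weight $\theta$ is standard (see [5, Lemma 2]) and amounts to a conditional gradient step in the dual [2, 9]. The distance computation is of the classical Fejér type used in [3, 8]. Moving a point and an averaged subgradient with proportional stepsizes, monitored by the objective plus a gap, is familiar from stochastic subgradient methods [12]. What we have not found elsewhere is the cancellation (7), and the resulting proof.

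Section 2 fixes the notation and explains the idea. Section 3 proves the identity, and Section 4 states the algorithm. Section 5 proves the theorem and draws two further consequences, on the proximal parameter (§5.1) and on efficiency (§5.2). Section 6 concludes. Numbers quoted from [1] refer to the technical report, which is the version we have consulted.

## 2 Motivation

An oracle call at $x$ produces the *cut* $c(y)=f(x)+z(y-x)$, where juxtaposition of vectors denotes the scalar product. A *bundle* $\mathcal B$ is a finite nonempty set of convex combinations of cuts. Every $a\in\operatorname{conv}\mathcal B$ is thus an affine minorant of $f$, whose slope we denote by $\nabla a$.

An iteration starts from a center $\bar x$, an upper estimate $\bar f\ge f(\bar x)$, a bundle $\mathcal B$ and a parameter $t>0$. It solves the (dual) *master problem*

$$\min\{\, \tfrac t2\|\nabla a\|^2-a(\bar x) : a\in\operatorname{conv}\mathcal B \,\}. \tag{2}$$

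Let $\ell$ be a solution, let $g=\nabla\ell$, and let $x=\bar x-tg$ be the trial point. The derivative of the objective of (2) at $\ell$ in the direction $a-\ell$ equals $\ell(x)-a(x)$. Hence $\ell(x)=\max_{a\in\mathcal B}a(x)$ is the value of the usual cutting plane model at $x$.

We define the *gap*, the *predicted decrease* and the *model error* by

$$\delta=\bar f-\ell(\bar x)+\tfrac t2\|g\|^2,\qquad v=\bar f-\ell(x),\qquad e=f(x)-\ell(x). \tag{3}$$

Since $\ell(\bar x)\le\bar f$ and $\ell(x)=\ell(\bar x)-t\|g\|^2$, we have

$$v=\delta+\tfrac t2\|g\|^2,\qquad \tfrac t2\|g\|^2\le\delta\le v\le 2\delta,\qquad f(x)-\bar f=e-v. \tag{4}$$

In the notation of [1], $g$ is $z^*$, $\bar f-\ell(\bar x)$ is $\bar\alpha^*$, and $\delta$ is $\bar\delta$.

The difficulty is that the method has no control over $e$. A large error makes it harmful to move the center toward $x$, but it also makes the new cut valuable. Both effects are linear in $e$, so suitable proportions of the two moves offset each other exactly.

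## 3 The merit function

The merit function of [1] is $\zeta=\bar f+\delta$. Let $c$ be the cut at $x$, with slope $z$. For $\lambda,\theta\in[0,1]$ put

$$x(\lambda)=(1-\lambda)\bar x+\lambda x,\qquad \bar f(\lambda)=(1-\lambda)\bar f+\lambda f(x),\qquad \ell_\theta=(1-\theta)\ell+\theta c .$$

By convexity, $\bar f(\lambda)\ge f(x(\lambda))$. If we move the center to $x(\lambda)$ and use a minorant $a$ in place of $\ell$, the merit function takes the value

$$Z(\lambda,a)=2\bar f(\lambda)-a(x(\lambda))+\tfrac t2\|\nabla a\|^2 . \tag{5}$$

In particular, $Z(0,\ell)=\zeta$.

**Lemma 1** *With $u=z-g$, for all $\lambda,\theta\in[0,1]$,*

$$Z(\lambda,\ell_\theta)-\zeta=(2\lambda-\theta)\,e-2\lambda\delta+\lambda\theta t\,gu+\tfrac t2\theta^2\|u\|^2 . \tag{6}$$

**Proof.** Since $x(\lambda)=\bar x-\lambda tg=x+(1-\lambda)tg$, the three terms of (5) are

$$\begin{aligned}
2\bar f(\lambda)&=2\bar f+2\lambda(e-v),\\
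-\ell_\theta(x(\lambda))&=-\ell(\bar x)+\lambda t\|g\|^2-\theta\big(e+(1-\lambda)t\,gu\big),\\
\tfrac t2\|g+\theta u\|^2&=\tfrac t2\|g\|^2+\theta t\,gu+\tfrac t2\theta^2\|u\|^2 .
\end{aligned}$$

Add them and use $2v-t\|g\|^2=2\delta$. ■

At $\lambda=\theta/2$ the error $e$ disappears, and (6) becomes

$$Z(\theta/2,\ell_\theta)-\zeta=-\theta\delta+\tfrac t2\theta^2\,z(z-g). \tag{7}$$

## 4 The algorithm

We now state the method of [1] in this notation. Iterations are numbered $i=1,2,\dots$; we usually omit the index and mark the next iteration by "$+$".

> **0.** Choose $\bar x$ and $t>0$. Set $\bar f=f(\bar x)$, and let $\mathcal B$ consist of a cut at $\bar x$.
>
> **1.** Solve (2), obtaining $\ell$, $g$ and $x$. Call the oracle at $x$, obtaining the cut $c$.
>
> **2.** Choose a bundle $\mathcal B'$ with $\ell,c\in\operatorname{conv}\mathcal B'$, and a step $\lambda^*\in[0,1]$ by one of the rules below. Let $\ell'$ minimize $Z(\lambda^*,\cdot)$ over $\operatorname{conv}\mathcal B'$.
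>
> **3.** Set $\bar x_+=x(\lambda^*)$. Choose $\bar f_+\in[f(\bar x_+),\bar f(\lambda^*)]$, $t_+\in(0,t]$, and a bundle $\mathcal B_+$ with $\ell'\in\operatorname{conv}\mathcal B_+$. Return to Step 1.

A run uses one of the following rules throughout.

- *Merit rule* [1, (39)]. The pair $(\lambda^*,\ell')$ minimizes $Z$ over $[0,1]\times\operatorname{conv}\mathcal B'$. Since $Z$ is affine in $\lambda$, it suffices to compare $\lambda=0$ with $\lambda=1$.
- *Descent test* [1, (48), (50)]. For a fixed $m\in(0,1)$, take $\lambda^*=1$ if $f(x)-\bar f\le -mv$, and $\lambda^*=0$ otherwise. By (4), the test is equivalent to

$$e\le(1-m)v . \tag{8}$$

The conditions on the bundles are the aggregation requirements of [1]. They allow anything from keeping every cut to $\mathcal B'=\{\ell,c\}$ and $\mathcal B_+=\{\ell'\}$. We omit the stopping test, since the theorem concerns infinite runs.

The minorant $\ell'$ is feasible in the next master problem, and $\ell_\theta\in\operatorname{conv}\mathcal B'$. Together with $\bar f_+\le\bar f(\lambda^*)$ and $t_+\le t$, this gives

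$$\zeta_+\le Z(\lambda^*,\ell')\le Z(\lambda^*,\ell_\theta)\qquad\text{for all }\theta\in[0,1]. \tag{9}$$

Under the merit rule, the last $\lambda^*$ in (9) may be replaced by any $\lambda\in[0,1]$.

## 5 The convergence proof

From now on we assume, as in [1, (54)], that for some $L>0$ every subgradient returned by the oracle has norm at most $L$. Then $\|g\|\le L$ as well, because $g$ is a convex combination of them.

We monitor $P=\zeta+w\bar f$. For the merit rule we take $w=0$ and $\kappa=1$. For the descent test we take $w=1/m$ and $\kappa=\min\{1-m,\,2m\}$.

**Lemma 2** *At every iteration, for all $\theta\in[0,1]$,*

$$P_+-P\le-\kappa\theta\delta+2\theta^2tL^2 . \tag{10}$$

**Proof.** Under the merit rule, (9) and (7) give

$$\zeta_+-\zeta\le-\theta\delta+\theta^2tL^2 . \tag{11}$$

If the descent test fails, then $e>(1-m)\delta$ and $\bar f_+\le\bar f$. So (9) and (6) with $\lambda=0$ give

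$$P_+-P\le-(1-m)\theta\delta+2\theta^2tL^2 .$$

If it succeeds, then $w(\bar f_+-\bar f)\le-v$. So (9) and (6) at the point $(\lambda,\theta)=(1,0)$, together with (8) and $\delta\le v\le2\delta$, give

$$P_+-P\le 2e-2\delta-v\le-2mv\le-2m\delta . \qquad ■$$

Let $\bar f_\infty=\liminf_i\bar f_i$. If $\bar f_\infty=-\infty$, then $\liminf_i f(\bar x_i)=f^*=-\infty$, so only the other case is of interest.

**Theorem 3** *Consider an infinite run of the algorithm (so $t_{i+1}\le t_i$), under the merit rule or under the descent test with $m\in(0,1)$. Assume that the computed subgradients have norm at most $L$ and that $\bar f_\infty>-\infty$. Then $\delta_i\to0$ and $\bar f_i\to\bar f_\infty$. If moreover*

$$\liminf_{i\to\infty}\ \delta_i/t_i=0, \tag{12}$$

*then $\bar f_\infty=f^*$, $f(\bar x_i)\to f^*$, and every cluster point of $\{\bar x_i\}$ solves (1). In particular, this is so when $t_i\ge\underline t>0$ for all $i$.*

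**Proof.** By (10) with $\theta=0$, the sequence $P_i=(1+w)\bar f_i+\delta_i$ is nonincreasing. It is bounded below, so it converges. Letting $i\to\infty$ in (10) gives $\kappa\limsup_i\delta_i\le2\theta t_1L^2$ for every $\theta\in(0,1]$. Hence $\delta_i\to0$, and therefore $\bar f_i$ converges.

Now assume (12), and suppose that $f(y)+\varepsilon<\bar f_\infty$ for some $y$ and some $\varepsilon>0$. For all large $i$,

$$\ell_i(y)+\varepsilon\le f(y)+\varepsilon\le\bar f_i-\delta_i=\ell_i(\bar x_i)-\tfrac{t_i}2\|g_i\|^2,$$

that is,

$$g_i(\bar x_i-y)\ge\varepsilon+\tfrac{t_i}2\|g_i\|^2 . \tag{13}$$

Since $\lambda_i^*\in[0,1]$, it follows that

$$\|\bar x_{i+1}-y\|^2=\|\bar x_i-y\|^2-2\lambda_i^*t_i\Big(g_i(\bar x_i-y)-\lambda_i^*\tfrac{t_i}2\|g_i\|^2\Big)\le\|\bar x_i-y\|^2 .$$

Thus $\|\bar x_i-y\|\le R$ for some $R>0$ and all $i$. Then (13) gives $\|g_i\|\ge\varepsilon/R$, so by (4) we have $\delta_i/t_i\ge\varepsilon^2/(2R^2)$ for all large $i$. This contradicts (12).

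Hence $\bar f_\infty\le f^*$. The remaining claims follow from $f^*\le f(\bar x_i)\le\bar f_i$ and the continuity of $f$. ■

We add three comments on the scope of the result.

- Theorem 3 contains all of [1, Theorem 5] for $m<1$. It replaces the lower limits in the conclusions by limits, drops $*$-compactness, and does not need the restriction $m>1/2$ used in [1].

- For $m>1/2$ the term $w\bar f$ is unnecessary. Indeed, (8) gives $Z(1,\ell)-\zeta=2(e-\delta)\le-(4m-2)\delta$, so (10) holds with $P=\zeta$ and $\kappa=\min\{1-m,\,4m-2\}$. It then also holds for any step along the segment whose merit value is no larger than that of the step chosen by the test. The proof of Theorem 3 therefore applies unchanged to such steps, including fractional ones obtained from the tighter upper models of [1, §5.3].

- The value $m=1$ is formally admitted in [1], but the estimate [1, (53)] is then vacuous and the conclusion is false. Take $f(y)=y^2/2$ on $\mathbb R$, $\bar x_1=1$ and $t_i\equiv2$, and keep every cut. While the center is $1$, a serious step requires $\ell(x)=f(x)$, hence $g=x$ and $x=1/3$. But $x=1-2p$ if only the cut at $p$ is active at $x$, and $x=(p+q)/2$ if the cuts at $p\ne q$ are both active. By induction all trial points are dyadic rationals, so the center never leaves the nonoptimal point $1$. The subgradients are bounded, since $g_i^2\le\delta_i\le\delta_1=1$ gives $|z_i|=|x_i|\le3$.

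### 5.1 The proximal parameter

Condition (12) involves the gaps, which are not known in advance. Lemma 2 gives a sufficient condition on $t_i$ alone.

**Corollary 4** *Under the assumptions of the first part of Theorem 3, $\sum_i t_i=\infty$ implies (12).*

**Proof.** If (12) fails, then $\delta_i\ge\eta t_i$ for some $\eta>0$ and all large $i$. With $\theta=\min\{1,\kappa\eta/(4L^2)\}$, (10) gives $P_i-P_{i+1}\ge\kappa\theta\eta\,t_i/2$ for these $i$. As $P_i$ converges, $\sum_i t_i<\infty$. ■

### 5.2 An efficiency estimate

For the merit rule, (11) leads to the usual recurrence of conditional gradient methods (cf. [2]).

**Proposition 5** *Consider the merit rule with $t_i\equiv t$ and subgradients of norm at most $L$. Assume that (1) has a solution $x^*$ with $\|\bar x_i-x^*\|\le D$ for all $i$. Then*

$$(\bar f_i-f^*)+\delta_i\le\frac{D^2}{2t}+\frac{16\,tL^2}{i+3}\qquad\text{for all } i\ge1 .$$

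**Proof.** Since $\ell_i(x^*)\le f^*$,

$$\bar f_i-\delta_i=\ell_i(\bar x_i)-\tfrac t2\|g_i\|^2\le f^*+D\|g_i\|-\tfrac t2\|g_i\|^2\le f^*+\frac{D^2}{2t} .$$

Hence $r_i=\zeta_i-f^*-D^2/(2t)$ satisfies $r_i\le2\delta_i$, and (11) gives

$$r_{i+1}\le(1-\theta/2)\,r_i+\theta^2tL^2 .$$

We have $r_1\le2\delta_1\le tL^2$. If $r_i\le16tL^2/(i+3)$, then the choice $\theta=4/(i+3)$ gives

$$r_{i+1}\le 16tL^2\,\frac{i+2}{(i+3)^2}\le\frac{16tL^2}{i+4},$$

and the result follows by induction. ■

Under these assumptions, with $t=D^2/\varepsilon$, both the error in value and the gap are at most $\varepsilon$ once $i\ge32(LD/\varepsilon)^2$. The same order is known for the classical method with a tuned parameter [4]. The estimate in [1, §5.2], which allows $t$ to vary, is of order $(LD/\varepsilon)^3$.

## 6 Conclusions and Future Research

The convergence theorem of [1] follows from the identity (6) and the distance argument based on (13). The identity also explains why the merit rule needs no descent test: a step equal to half the weight of the new cut makes progress whatever value the oracle returns, and the rule does at least as well.

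Of the two assumptions that [1] singles out as restrictive, $*$-compactness has been removed. We still use the bound on the computed subgradients, and we do not know whether the merit rule converges without it.

## References

[1] A. Astorino, A. Frangioni, A. Fuduli, and E. Gorgone. A Nonmonotone Proximal Bundle Method With (Potentially) Continuous Step Decisions. Technical Report TR-12-09, Dipartimento di Informatica, Università di Pisa. Journal version: *SIAM Journal on Optimization*, 23(3):1784–1809, 2013.

[2] F. Bach. Duality Between Subgradient and Conditional Gradient Methods. arXiv:1211.6302, 2012.

[3] R. Correa and C. Lemaréchal. Convergence of Some Algorithms for Convex Minimization. *Mathematical Programming*, 62(2):261–275, 1993.

[4] M. Díaz and B. Grimmer. Optimal Convergence Rates for the Proximal Bundle Method. arXiv:2105.07874, 2021.

[5] Y. Du and A. Ruszczyński. Rate of Convergence of the Bundle Method. arXiv:1609.00842, 2016.

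[6] J.-B. Hiriart-Urruty and C. Lemaréchal. *Convex Analysis and Minimization Algorithms II*. Springer, 1993.

[7] K.C. Kiwiel. An Aggregate Subgradient Method for Nonsmooth Convex Minimization. *Mathematical Programming*, 27(3):320–341, 1983.

[8] K.C. Kiwiel. Proximity Control in Bundle Methods for Convex Nondifferentiable Minimization. *Mathematical Programming*, 46:105–122, 1990.

[9] J. Liang. Primal-Dual Proximal Bundle and Conditional Gradient Methods for Convex Problems. arXiv:2412.00585, 2024.

[10] F.-Y. Liao and Y. Zheng. Revisiting Proximal Bundle Methods: Improved Rates under Hölder Smoothness. arXiv:2609.15806, 2026.

[11] A. Ruszczyński. *Nonlinear Optimization*. Princeton University Press, 2006.

[12] A. Ruszczyński. Convergence of a Stochastic Subgradient Method with Averaging for Nonsmooth Nonconvex Constrained Optimization. *Optimization Letters*, 14:1615–1625, 2020.
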